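\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vs}{\mathit{vs}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A birthday threshold for hiding a rumor source \\
from multiple observations on random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'acz and Richey showed that on the infinite regular tree, three independent snapshots of an adaptive diffusion reveal its source with constant probability. They asked whether other protocols do better, and conjectured that their conclusions persist on more realistic graphs. We study both questions on the random $d$-regular graph with $n$ vertices and a uniformly random source. We allow every \emph{anonymous} protocol: it may know the whole graph and notice the cycles that it closes, but it cannot read the identities of vertices. For protocols that infect at most $N$ nodes in polylogarithmic time, we show that
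(1) two snapshots find the source with probability at least $\min\{1,n/N^{2}\}$, up to logarithmic factors, and
(2) for each $N \geq n^{1/2+\varepsilon}$ some protocol matches this bound against arbitrarily many snapshots taken at or after a prescribed time.
Thus polynomial obfuscation begins at $N = n^{1/2+o(1)}$, and this remains true for protocols that do not know the graph. For adaptive diffusions with $k$ snapshots the threshold is $n^{1-1/k}$ instead. The main tool is a birthday bound on the number of cycles found by an explorer who has a complete map of the graph but does not know where it is.
\end{abstract}

\section{Introduction} \label{sec:intro}

A person who posts anonymously usually posts more than once, and each post gives an observer another chance to find them. How much protection a spreading protocol can offer against such an observer has mostly been studied on the infinite $d$-regular tree $\mathbb{T}_d$. This paper treats the basic finite counterpart of that tree, the random $d$-regular graph.

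\textbf{Detection and obfuscation on trees.}
Shah and Zaman~\cite{SZ11,SZ16} proved that one snapshot of a susceptible-infected (SI) process on $\mathbb{T}_d$, $d\ge 3$, identifies the source with probability bounded away from zero. Wang et al.~\cite{WDZT14} showed that independent repetitions push this probability to one. Fanti et al.~\cite{FKOV15,FKORV17} designed \emph{adaptive diffusions}, for which a single snapshot with $N$ infected nodes can have detection probability as small as $(1+o(1))/N$.

\textbf{Multiple observations.}
R\'acz and Richey~\cite{RR21} showed that this protection is fragile. For any adaptive diffusion on $\mathbb{T}_d$, two independent snapshots at time $t$ give detection probability at least of order $1/t$, and three give a constant. Their main open question is whether some other protocol withstands several snapshots. They also conjecture that their qualitative conclusions extend to more realistic graphs.

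\textbf{Our results.}
On a random $d$-regular graph with $n$ vertices, and for protocols that cannot read the identities of vertices, we find that both answers change at the birthday scale $N \approx \sqrt n$. Below this scale the detection bounds of~\cite{RR21} hold, up to constants, for every such protocol that runs in polylogarithmic time. Above it the smallest achievable detection probability is $n/N^2$, up to lower order factors. This value is the same for two snapshots as for any larger number. Adaptive diffusions achieve it against two snapshots and fall polynomially short against three.

We describe the model in Section~\ref{sec:model} and state the results in Sections~\ref{sec:results} and~\ref{sec:results_cycles}.

\subsection{Anonymous protocols} \label{sec:model}

Fix $d \geq 3$ and put $q := d-1$. Let $G$ be a uniformly random simple $d$-regular graph on $[n]$, with $dn$ even. ``With high probability'' (w.h.p.)\ refers to the choice of $G$ as $n\to\infty$, while $\p$ denotes probability with $G$ fixed. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. We write $B_r(x)$ for the ball of radius $r$ around a vertex or a set of vertices $x$. The \emph{rank} of a connected graph is its number of edges, minus its number of vertices, plus one.

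An \emph{exploration} of $G$ grows a connected subgraph $H$ whose vertices carry temporary \emph{names} $1,2,\ldots$, in order of discovery. Initially $H$ consists of the starting vertex, named $1$. In a \emph{query}, the explorer names a vertex whose degree in $H$ is less than $d$. A uniformly random edge of $G\setminus H$ at that vertex is added to $H$, and the explorer is told the name of its other endpoint. If this endpoint was already in $H$, the query is a \emph{collision}. So the number of collisions equals the rank of $H$. The other edges form the \emph{discovery tree}, rooted at $1$, and its height is the \emph{depth} of the exploration.

The explorer chooses its queries using the previous answers and private randomness. Its strategy may depend on $G$ in any way, so it has a complete \emph{map} of the graph. However, it is never told which element of $[n]$ a name stands for. A strategy that does not depend on $G$ is called \emph{map-free}.

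An \emph{anonymous protocol} is a spreading process $V_0\subseteq V_1\subseteq\cdots$ controlled by such an explorer, with $V_0=\{v^*\}$. Each vertex is \emph{opened} when it becomes infected, meaning that it is queried until all $d$ of its edges are known. There are no other queries, and vertices infected at the same time are opened in the order of their names. At time $t+1$ the explorer infects any set of neighbors of $V_t$ that it likes.

The SI process is an anonymous protocol. So is every adaptive diffusion, which we define on $G$ by running it on the universal cover $\mathbb{T}_d$ and projecting. We need only the following description of it. At an even time $t=2r$ the infected set is $B_r(\vs_t)$, where the \emph{virtual source} $\vs_t$ is the endpoint of a uniformly random nonbacktracking walk from $v^*$. The length $h_t\in\{1,\ldots,r\}$ of this walk has a law chosen by the protocol, and $h_t\equiv r$ is one possible choice.

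Throughout, the source $v^*$ is uniform on $[n]$. The adversary knows $G$, the protocol, and the times $t_1,\ldots,t_k$. It observes the sets $V^1_{t_1},\ldots,V^k_{t_k}\subseteq[n]$ from $k$ runs that are independent given $v^*$. Anonymity plays the role that symmetry plays in~\cite{RR21}. Some restriction of this kind is needed: a protocol with both a map and readable identities could just move toward a fixed vertex and infect a ball around the point where it stops.

\subsection{Results: the optimal detection probability} \label{sec:results}

Our first result applies to all anonymous protocols.

\begin{theorem}[Detection]\label{thm:detect}
W.h.p.\ the following holds for every anonymous protocol on $G$ and all $t,N\geq1$. Suppose that the observation times are at most $t$ and that each snapshot always has at most $N$ vertices. Let
\[
\tau:=t+\lceil\log n\rceil, \qquad \Lambda:=1+\frac{\tau^4N^2}{n}.
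\]
\begin{enumerate}[(a)]
\item From three independent snapshots, an estimator achieves $\p(\wh v=v^*)\geq c/\Lambda$.
\item From two independent snapshots, an estimator achieves $\p(\wh v=v^*)\geq c/(t\Lambda)$.
\end{enumerate}
Both estimators are computationally efficient and use nothing about the protocol except $N$ and $t$.
\end{theorem}

When $N\le \sqrt n/\tau^2$, these bounds have the orders $1$ and $1/t$ found in~\cite{RR21}. For larger $N$ they decay like $n/N^2$. The next theorem shows that no number of snapshots avoids this decay.

\begin{theorem}[Obfuscation]\label{thm:hide}
Fix $\varepsilon>0$. W.h.p., for every $N\in[n^{1/2+\varepsilon},n]$ there are an anonymous protocol, which uses the map, and a time $T\leq C\log n$ with the following properties. We always have $N/(\log n)^C\leq|V_T|\leq N$, and every estimator based on any number of independent snapshots taken at times $t_i\geq T$ satisfies
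\[
\p(\wh v=v^*)\leq \frac{n}{N^2}\,(\log n)^C .
\]
\end{theorem}

Together the two theorems determine the optimal exponent. We write $x_+:=\max\{x,0\}$.

\begin{corollary}\label{cor:exponent}
Fix $\beta\in(0,1)$ and let $k=k(n)\geq2$ be arbitrary. Consider all anonymous protocols and times $t\le(\log n)^2$ for which $|V_t|\leq n^\beta$ always holds. W.h.p., the infimum over these choices of the best detection probability from $k$ independent snapshots at time $t$ is
\[
n^{-(2\beta-1)_+ +o(1)}.
\]
\end{corollary}

In the terminology of~\cite{RR21}, the best power in polynomial obfuscation $N^{-\gamma}$ is $\gamma=(2-1/\beta)_+$. In particular, perfect obfuscation is impossible in this class for every $\beta<1$.

A complete map is a strong resource, but the location of the threshold does not depend on it.

\begin{theorem}[Obfuscation without a map]\label{thm:mapfree}
Fix $\beta\in(1/2,1)$ and $0<\alpha<\beta-1/2$. For each $n$ there are a map-free anonymous protocol and a time $T=O(\log n)$ such that the following holds w.h.p. We always have $n^\beta/(d+1)\leq|V_T|\leq n^\beta$, and every estimator based on any number of independent snapshots taken at times $t_i\geq T$ satisfies $\p(\wh v=v^*)\leq n^{-\alpha}$.
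\end{theorem}

For adaptive diffusions, in contrast, the threshold moves with the number of observations.

\begin{theorem}[Adaptive diffusions]\label{thm:adaptive}
Fix $k\geq2$ and $\beta\in(0,1)$, and let $t=2r$ with $q^r=n^{\beta+o(1)}$. W.h.p., every adaptive diffusion on $G$ has $|V_t|=n^{\beta+o(1)}$, and the infimum over adaptive diffusions of the best detection probability from $k$ independent snapshots at time $t$ is
\[
n^{-(k\beta-k+1)_+ +o(1)}.
\]
\end{theorem}

For example, take $N=n^{2/3}$. Three snapshots find the source of any adaptive diffusion with probability $n^{-o(1)}$. The protocol of Theorem~\ref{thm:hide} holds any number of snapshots to $n^{-1/3+o(1)}$, and by Corollary~\ref{cor:exponent} this is optimal.

\subsection{Results: finding cycles with a map} \label{sec:results_cycles}

Theorem~\ref{thm:detect} rests on the following bound.

\begin{theorem}[Birthday bound with a map]\label{thm:cycles}
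W.h.p.\ the following holds for all integers $m,Q\geq1$ and $\tau\geq\log n$. Every exploration that starts at a uniformly random vertex, makes at most $Q$ queries, and has depth at most $\tau$ satisfies
\[
\p(\text{at least $m$ collisions})\leq\left(\frac{C\tau^4Q^2}{mn}\right)^{m}.
\]
\end{theorem}

If the strategy is chosen before $G$, a bound of this kind follows by exposing the edges of $G$ as they are queried, as in the property testing lower bounds of Goldreich and Ron~\cite{GR02}. Here the strategy is chosen after $G$. An explorer can then locate itself on the map with $n^{1/2+o(1)}$ queries, by a theorem of Bollob\'as~\cite{Bol82} (sharpened by Mossel and Sun~\cite{MS15}), and it can then aim for cycles that it knows to exist. Theorem~\ref{thm:cycles} shows that at polylogarithmic depth this gains only logarithmic factors. The problem of locating a vertex in an unlabeled copy of a known graph has been studied under the name of local self-ordering~\cite{GW22,Gol21}. Our proof uses an encoding argument, a standard device against algorithms with preprocessing (see, e.g.,~\cite{CK18}).

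\subsection{Organization}

We prove Theorem~\ref{thm:cycles} in Section~\ref{sec:cycles} and deduce Theorem~\ref{thm:detect} in Section~\ref{sec:detect}. Section~\ref{sec:hide} constructs the protocols of Theorems~\ref{thm:hide} and~\ref{thm:mapfree}, and Section~\ref{sec:adaptive} treats adaptive diffusions. Section~\ref{sec:discussion} discusses limitations and open questions.

\section{A birthday bound for explorers with a map} \label{sec:cycles}

There are too many strategies for a union bound, so we take a union bound over the subgraphs that a strategy might find. Roughly, a given subgraph with $e$ edges is found with probability $q^{-e}$, times the number of ways to schedule the collisions. Summing over subgraphs leaves a statistic of $G$ that does not involve the strategy, and a first moment computation controls this statistic.

Let $\mathcal F(m,\tau)$ be the class of connected rooted graphs of rank $m$ that have at most $\min\{3\tau m,n\}$ edges and in which every vertex other than the root has degree at least two. Write $e(F)$ for the number of edges of $F$. Call a vertex \emph{special} if it is the root or has degree at least three. Since $\sum_x(\deg x-2)=2m-2$ and the root contributes at least $-1$ to this sum, there are at most $2m$ special vertices. Define
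\[
W_{m,\tau}:=\frac1n\sum_F q^{-e(F)},
\]
where the sum is over the rooted subgraphs of $G$ that belong to $\mathcal F(m,\tau)$. We use the notation $(a)_j:=a(a-1)\cdots(a-j+1)$ and the bound $\sum_{j\le b}\binom aj\le(\ee a/b)^b$ for $1\le b\le a$.

\begin{lemma}\label{lem:weight}
W.h.p., $W_{m,\tau}\leq(Cm\tau^4/n)^m$ for all integers $m\geq1$ and $\tau\geq\log n$.
\end{lemma}

\begin{proof}
We first count the isomorphism types in $\mathcal F(m,\tau)$. Suppressing the vertices that are not special leaves a rooted multigraph with at most $2m$ vertices and at most $3m$ edges. It consists of a rooted spanning tree, for which there are at most $16^m$ choices, and $m$ further edges, for which there are at most $\binom{5m^2}{m}\le(5\ee m)^m$ choices. The lengths of the suppressed paths are determined by their partial sums, which form a subset of $[3\tau m]$ of size at most $3m$. This gives at most $(\ee\tau)^{3m}$ choices. Altogether there are at most $(Cm\tau^3)^m$ types.

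Fix a type with $\nu$ vertices and $e=\nu+m-1\le n$ edges. In the configuration model, its expected number of copies is at most
\[
\frac{(n)_\nu\prod_x(d)_{\deg x}}{\prod_{i=0}^{e-1}(dn-2i-1)}
\leq q^{2e-\nu}\,\frac{\prod_{i=0}^{\nu-1}(dn-di)}{\prod_{i=0}^{e-1}(dn-2i-1)}
\leq 2q^{e+m-1}n^{1-m}.
\]
The last step uses $dn-di\leq dn-2i-1$ for $i\geq1$, and $dn-2i-1\geq n$ for $i<n$. The configuration model is simple with probability bounded away from zero, and it is then distributed as $G$ (see~\cite{Wor99}). Hence the expectation of $W_{m,\tau}$ is at most $(Cm\tau^3/n)^m$.

By Markov's inequality, $W_{m,\tau}$ exceeds $\tau^m$ times this bound with probability at most $\tau^{-m}$. Summed over $m\ge1$ and over powers of two $\tau\geq\log n$, these probabilities total $O(1/\log n)$. Other values of $\tau$ are handled by rounding up, since $W_{m,\tau}$ is nondecreasing in $\tau$.
\end{proof}

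\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
Fix a graph $G$ that satisfies the conclusion of Lemma~\ref{lem:weight}. The claim is trivial unless $m\leq Q\leq n$. By conditioning on the private randomness we may assume that the strategy is deterministic.

Stop the exploration at its $m$th collision. Its \emph{skeleton} is the union of the $m$ collision edges and the paths in the discovery tree from the root to their endpoints. The skeleton has rank $m$ and at most $\min\{m(2\tau+1),Q\}$ edges, and it belongs to $\mathcal F(m,\tau)$. We claim that for every starting vertex $v$ and every subgraph $F\in\mathcal F(m,\tau)$ of $G$ rooted at $v$,
\begin{equation}\label{eq:skeleton}
\p(\text{the skeleton is }F\mid\text{start at }v)\leq(CQ^2/m^2)^m\,q^{-e(F)}.
\end{equation}
Summing over $F$, averaging over $v$, and applying Lemma~\ref{lem:weight} then proves the theorem.

Let $\sigma$ be the list of answers up to the $m$th collision. It determines a graph $H_\sigma$ on the names, with skeleton $F_\sigma$. If the skeleton in $G$ is $F$, then the map from names to vertices restricts to a rooted isomorphism $\varphi:F_\sigma\to F$. Call $(\sigma,\varphi)$ the \emph{record} of the exploration. To prove~\eqref{eq:skeleton}, we bound the probability of each record and then the number of records.

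\emph{Step 1: each record has probability at most $(dq)^mq^{-e(F)}$.}
For a name $x$, let $g_x$ be its degree in $H_\sigma$. Let $f_x$ be its degree in $F_\sigma$ if $x\in F_\sigma$, and let $f_x:=1$ otherwise. The skeleton contains all collision edges and is closed under taking ancestors, so $x$ has exactly $g_x-f_x$ children outside $F_\sigma$. Placing these children from the root downward, we see that $\varphi$ has at most $\prod_x(d-f_x)_{g_x-f_x}$ extensions to an embedding of $H_\sigma$ in $G$.

The probability of seeing $\sigma$ together with a given embedding is a product over the queries, in which a query at a vertex of current degree $j$ contributes $1/(d-j)$. The degree of the root climbs from $0$ to $g_1$, and that of any other name $x$ climbs from $1$ to $g_x$. Every such increase comes from a query at that name, except for the $m$ increases at the far endpoints of the collisions. So the product is at most
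\[
\frac{d^m}{(d)_{g_1}\prod_{x\neq1}(d-1)_{g_x-1}}.
\]
Now multiply by the number of extensions. The root contributes a factor of at most one. Any other name contributes
\[
\frac{(d-f_x)_{g_x-f_x}}{(d-1)_{g_x-1}}=\frac1{(d-1)_{f_x-1}}.
\]
This equals one outside $F_\sigma$, and it is at most $1/q$ at each of the $e(F)-m$ nonroot vertices of $F_\sigma$. Step~1 follows.

\emph{Step 2: there are at most $(CQ/m)^{2m}$ records.}
Given a record, let $X\subseteq[2Q]$ be the set of names of the endpoints of the collision edges, so that $|X|\leq2m$. We replay the exploration and reveal $\varphi$ gradually, starting from $\varphi(1)=v$, by two rules.
\begin{itemize}
\item When a name $x\in X$ is created, traverse the unrevealed part of the tree path from the root to $x$, downward, revealing the images of its edges and vertices.
\item When a collision occurs, traverse the collision edge from the queried vertex, revealing its image.
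\end{itemize}
Each edge of $F$ is traversed once, starting from an endpoint that has already been revealed. The \emph{code} of the record consists of the following data:
\begin{enumerate}[(i)]
\item the set $X$;
\item for each $x\in X$, the set of $j\in[d]$ such that the $j$th query at $x$ is a collision;
\item for each special vertex $y$ of $F$, an ordering of the edges of $F$ at $y$ that begins with the edges traversed from $y$, in their order of traversal.
\end{enumerate}
There are at most $(\ee Q/m)^{2m}(2^dd!)^{2m}$ codes, so it suffices to show that the code determines the record.

To decode, run the strategy and perform the replay alongside it. Items (i) and (ii) say whether the current query is a collision. If it is not, its answer is the next unused name, and (i) says whether this name triggers a traversal. Suppose that an edge must be traversed from a revealed vertex $y$ of $F$. If $y$ is special, (iii) specifies the edge. Otherwise $y$ has exactly two edges in $F$. One of them leads to its parent and has been revealed, so the other is the one to traverse. Finally, the far endpoint of a collision is a name in $X$ that was created earlier, so its image has already been revealed. Since $\varphi$ is injective, the image of the collision edge identifies this name, which is the answer to the query. We thus recover $\sigma$ and $\varphi$.

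Steps 1 and 2 together give~\eqref{eq:skeleton}.
\end{proof}

The code does not need to list which names collide with which, because $F$ already holds this information. Listing the pairs would cost a factor of order $m^m$, and the bound would then say nothing for $Q\geq\sqrt n$.

\section{Source detection} \label{sec:detect}

On the tree, the estimator of~\cite{RR21} outputs the point where the paths between three virtual sources meet. A general protocol has no virtual sources, and in $G$ paths are not unique. We instead mark some random infected vertices and keep all paths between them. Until its first collision a protocol has no way to prefer one direction at the source. So with constant probability the source is one of the points where three of these paths meet. Theorem~\ref{thm:cycles} shows that there are few such points.

Let $U$ be a connected graph with a nonempty set $Y$ of marked vertices. Its \emph{core} is obtained by repeatedly deleting unmarked vertices of degree one. The core is connected and has the same rank as $U$. It is the largest subgraph in which every unmarked vertex has degree at least two.

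\begin{lemma}\label{lem:core}
If $U$ has rank $m$, then at most $2m+|Y|$ vertices have degree at least three in the core. If $U$ also has radius at most $\rho$, then the core has at most $(\rho+1)(2m+|Y|)$ vertices.
\end{lemma}

\begin{proof}
We may assume that the core has an edge. Then $\sum_x(\deg x-2)=2m-2$ in the core, and the only negative terms are those of marked leaves, which equal $-1$. This proves the first claim.

For the second, take a rooted spanning tree of $U$ of height at most $\rho$. A vertex is eventually deleted unless its subtree contains a mark or an endpoint of one of the $m$ remaining edges. So the core is covered by $2m+|Y|$ paths from the root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Let $k\in\{2,3\}$ be the number of snapshots, and let $U$ be the subgraph of $G$ induced by their union. It is connected and has radius at most $t$. For a small constant $c_1=c_1(d)>0$, set
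\[
M:=\max\left\{1,\lfloor c_1\sqrt n/\tau^2\rfloor\right\},\qquad J:=\lceil 5N/M\rceil\leq C\Lambda.
\]
From each snapshot draw $J$ vertices independently and uniformly, and mark them. For $k=3$, let $\wh v$ be uniform among the vertices that are marked or have degree at least three in the core. For $k=2$, let $\wh v$ be uniform in the core.

\emph{The rank of $U$.}
A single explorer can simulate all $k$ runs, one time step after another, stopping run $i$ at time $t_i$. When a run opens a vertex, the explorer opens it too, if it has not yet done so. It then knows all edges at that vertex, and it can generate the answers for that run from private randomness. By induction, a vertex infected at time $s$ has depth at most $s$ in the explorer's discovery tree. So this exploration has depth at most $t+1\leq\tau$, makes at most $3dN$ queries, and finds every edge of $U$. By Theorem~\ref{thm:cycles}, for a suitable $C$ the rank of $U$ is at most $C\Lambda$ with probability at least $0.99$.

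\emph{Early marks.}
Call the first $M$ vertices opened in run $i$ \emph{early}. If $|V^i_{t_i}|<M$, the early vertices are all those of $V^i_{t_i}$. Call the run \emph{good} if it has no collision while its early vertices are opened, and at least one of its $J$ marks is early. If $c_1$ is small, the first condition fails with probability at most $0.01$. This follows from Theorem~\ref{thm:cycles} with $m=1$ when $M>1$, and from the simplicity of $G$ when $M=1$. The second condition fails with probability at most $\ee^{-5}<0.01$.

If run $i$ is good, let $y_i$ be the first early mark drawn from it. If also $y_i\neq v^*$, let $\xi_i$ be the first edge on the path from $v^*$ to $y_i$ in the discovery tree of the run. This path lies in $U$. We claim that for every edge $\xi$ at $v^*$,
\begin{equation}\label{eq:direction}
\p(\xi_i\text{ is defined and equals }\xi\mid v^*)\leq1/d.
\end{equation}
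To see this, fix the private randomness of the run. As long as there is no collision, every answer is the next unused name. Hence there is a deterministic set of names, with deterministic ancestors, that equals the set of early names whenever the run is good. Given the run and the event that it is good, $y_i$ is uniform in this set. Each name in the set other than $1$ is, or descends from, a fixed one of the names $2,\ldots,d+1$. These $d$ names are assigned to the neighbors of $v^*$ in uniformly random order. Averaging over the set gives~\eqref{eq:direction}.

\emph{Conclusion.}
By~\eqref{eq:direction}, we can use extra randomness to define $\xi_i$ in all remaining cases so that, given $v^*$, the edges $\xi_1,\ldots,\xi_k$ are independent and uniform. They are distinct with probability at least $(d-1)(d-2)/d^2\geq2/9$. So with probability at least $2/9-0.07>1/7$, all runs are good, the $\xi_i$ are distinct, and $U$ has rank at most $C\Lambda$.

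On this event, either $v^*$ is marked or $U$ contains $k$ paths from $v^*$ to marks with distinct first edges. The union of such paths lies in the core. In both cases $v^*$ belongs to the set from which $\wh v$ is drawn. By Lemma~\ref{lem:core}, this set has size at most $C\Lambda$ when $k=3$ and at most $Ct\Lambda$ when $k=2$.
\end{proof}

\section{Source obfuscation} \label{sec:hide}

To defeat any number of observations, we make many sources produce exactly the same law. Suppose that the law of $V_T$ depends on $v^*$ only through a function $\kappa(v^*)$ that takes at most $\omega$ values. After time $T$, let the protocol infect all neighbors in every step. Then the law of any estimator based on independent snapshots at times $t_i\geq T$ also depends only on $\kappa(v^*)$. The success probabilities of the sources with a given value of $\kappa$ therefore sum to at most one, and
\begin{equation}\label{eq:classes}
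\p(\wh v=v^*)\leq\omega/n.
\end{equation}
The difficulty is that the protocol must explore in order to learn $\kappa(v^*)$, and every vertex that it opens remains in the snapshot.

\subsection{Walks and landmarks} \label{sec:walks}

Set $D:=2\lceil\log_q(\sqrt n\log n)\rceil$, so that $n(\log n)^2\le q^D\le q^2n(\log n)^2$. We use two classical facts.
\begin{enumerate}[(F1)]
\item W.h.p.\ the diameter of $G$ is at most $\log_q(n\log n)+O(1)$, and so at most $D$ (Bollob\'as and Fernandez de la Vega~\cite{BF82}).
\item Fix $\eta>0$ and let $R:=\lfloor(1/2+\eta)\log_qn\rfloor$. Call the sequence $(|B_j(x)|)_{j\leq R}$ the \emph{profile} of $x$. W.h.p.\ distinct vertices have distinct profiles (Bollob\'as~\cite{Bol82}).
\end{enumerate}
Let $A_j(u,w)$ be the number of nonbacktracking walks of length $j$ from $u$ to $w$, and let $S_r:=\sum_{j=0}^rA_j$. These matrices are symmetric. Each row of $S_r$ sums to $b_r$, the size of a ball of radius $r$ in $\mathbb{T}_d$, and $q^r\leq b_r\leq3q^r$. We make no attempt to optimize the powers of $\log n$ below.

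\begin{lemma}\label{lem:walks}
Let $K:=(\log n)^{42}$. W.h.p., $S_D(u,w)\leq K$ for all $u,w$. Consequently,
\begin{equation}\label{eq:walks}
|B_r(u)|\geq q^r/K\quad(r\leq D),\qquad A_j(u,w)\leq2K(1+q^j/n)\quad(j\geq0).
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell:=\lfloor\frac15\log_qn\rfloor$. We first recover the standard fact~\cite{LS10} that every ball of radius $\ell$ spans at most one cycle. Consider the exploration that opens $B_\ell(v^*)$. Its number of collisions is a function of $v^*$. By Theorem~\ref{thm:cycles}, this number is at least two with probability at most $n^{-6/5+o(1)}<1/n$. So it is at most one for every starting vertex.

Next, consider the exploration that follows a uniformly chosen nonbacktracking walk among the $b_D$ walks of length at most $D$ from $v^*$, and then opens the balls of radius $D/2$ around both ends. It makes $O(\sqrt n\log n)$ queries and has depth $O(\log n)$. By Theorem~\ref{thm:cycles}, it has at least $(\log n)^7$ collisions with probability less than $n^{-3}$. Every pair $(u,w)$ with $S_D(u,w)>0$ occurs as the pair of ends with probability at least $1/(nb_D)\geq n^{-3}$. So for every such pair, the graph $U$ induced by $B_{D/2}(u)\cup B_{D/2}(w)$ has rank at most $(\log n)^7$.

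Mark $u$ and $w$ in $U$. By Lemma~\ref{lem:core} the core has $O((\log n)^8)$ vertices, and it contains every nonbacktracking walk of length at most $D$ from $u$ to $w$. Cut such a walk into six pieces of length at most $\ell$, at times that depend only on its length. There are $O((\log n)^{41})$ choices for the length and the five cut vertices. Each piece lies in a graph with at most one cycle, so its ends and its length leave at most three possibilities: one that uses no edge of the cycle, and one for each direction around it. Hence $S_D(u,w)\le K$ for large $n$.

The first bound in~\eqref{eq:walks} follows from the row sums of $S_r$. For the second, when $j>D$, there are at most $2q^{j-D}\le 2q^j/n$ choices for the first $j-D$ steps and at most $K$ for the rest.
\end{proof}

Identifying $v^*$ by its profile would infect more than $\sqrt n$ vertices around it, which is too many to disguise. The next lemma lets us identify it from a distance. Define the \emph{signature} of $v$ at $z$ to be $(A_j(v,z))_{j\leq D}$.

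\begin{lemma}\label{lem:landmarks}
W.h.p.\ there is a set $O$ of at most $\lceil4K^2\log n\rceil$ vertices, called landmarks, such that every vertex is determined by its signatures at the landmarks.
\end{lemma}

\begin{proof}
We use the well-known relation between nonbacktracking walks and Chebyshev polynomials (see, e.g.,~\cite{ABLS07}). Let $P_j:=A_j+A_{j-2}+A_{j-4}+\cdots$. The identities $A_1^2=A_2+dI$ and $A_1A_j=A_{j+1}+qA_{j-1}$ for $j\geq2$ give $P_{j+1}=A_1P_j-qP_{j-1}$ for $j\ge1$. So the $P_j$ commute, and by induction
\[
P_j^2-P_{j-1}P_{j+1}=q^jI.
\]
Take $j=D-1$ and $u\neq v$, and subtract the $(u,v)$ entry of this identity from the $(u,u)$ entry:
\[
\sum_z\Big(P_j(u,z)\big[P_j(u,z)-P_j(v,z)\big]-P_{j-1}(u,z)\big[P_{j+1}(u,z)-P_{j+1}(v,z)\big]\Big)=q^{D-1}\geq n.
\]
By Lemma~\ref{lem:walks} each summand is at most $2K^2$, and it vanishes when $u$ and $v$ have the same signature at $z$. So their signatures differ at $n/(2K^2)$ or more vertices $z$. A sample of $\lceil4K^2\log n\rceil$ independent uniform vertices misses all of these with probability at most $n^{-2}$. A union bound over the pairs $\{u,v\}$ shows that some sample works.
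\end{proof}

To reach the landmarks, the protocol will first walk to a random vertex with law $\mu_{v^*}$, where $\mu_v(w):=S_D(v,w)/b_D$. Enough samples from this law could reveal $v^*$. We remove the leak exactly by hiding the sample among decoys.

\begin{lemma}\label{lem:decoys}
Let $Z$ be the set formed by $L:=\lceil4K\log n\rceil$ independent uniform vertices. W.h.p., for every $v$ there is a coupling of $w\sim\mu_v$ with $Z$ under which $w\in Z$ always holds.
\end{lemma}

\begin{proof}
By the weighted form of Hall's theorem (the finite case of Strassen's theorem~\cite{Str65}), such a coupling exists if $\mu_v(B)\leq\p(Z\cap B\neq\emptyset)$ for every $B\subseteq[n]$. This is clear for $B=[n]$. Otherwise let $\theta:=|B|/n$, so that the right side is at least $1-\ee^{-L\theta}$. By (F1) and Lemma~\ref{lem:walks}, we have $n^{-2}\leq\mu_v(w)\leq K/n$ for every $w$. If $\theta\leq1/(2K)$, then $\mu_v(B)\leq K\theta\leq1-\ee^{-2K\theta}\leq1-\ee^{-L\theta}$. If $\theta>1/(2K)$, then $\mu_v(B)\leq1-n^{-2}\leq1-\ee^{-L\theta}$.
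\end{proof}

\subsection{The optimal protocol} \label{sec:protocol}

The idea is to infect balls of size about $N$ around the landmarks. These balls are the same for every source. Once they are in place, a ball of size only about $n/N$ around $v^*$ suffices to read off its signatures. A further ball of size about $N$ can cover the small balls of about $N^2/n$ different sources, and these sources become indistinguishable.

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
Assume (F1), (F2) with $\eta=\varepsilon/2$, and the conclusions of Lemmas~\ref{lem:walks}--\ref{lem:decoys}. Let $r$ be the largest integer such that
\[
3(|O|+L+1)(D+1)q^r\leq N.
\]
For large $n$ we have $q^r\geq N/(\log n)^C$ and $D/2\le R+1\leq r\leq D$.

Fix a vertex $o$ and, for every vertex $x$, a shortest path $\pi(x)$ from $o$ to $x$. Let $\kappa(v)$ be the vertex of $\pi(v)$ at distance $2(D-r)$ from $o$, or $v$ itself if the path is shorter than that. The distance from $v$ to $\kappa(v)$ is at most $2r-D$, so
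\begin{equation}\label{eq:cover}
B_{D-r}(v)\subseteq B_r(\kappa(v)).
\end{equation}

The protocol uses two operations. First, for any infected $x$ it can infect $B_j(x)$ in $j$ time steps. Second, it can \emph{navigate}. Suppose that $B_{R+1}(x)$ is infected. The protocol then knows the profiles of $x$ and of its neighbors, and by (F2) the map gives their identities. It can select any desired neighbor $x'$ and infect $B_{R+1}(x')$ in one time step. In this way it can follow any path from $x$ drawn on the map, or several such paths in parallel.

The protocol has four phases.
\begin{enumerate}[(1)]
\item Infect the vertices of a uniformly chosen nonbacktracking walk among the $b_D$ walks of length at most $D$ from $v^*$. Its endpoint $w$ has law $\mu_{v^*}$. Infect $B_{R+1}(w)$, which identifies $w$.
\item Navigate from $w$ to $o$ along $\pi(w)$, and then along $\pi(z)$ for all $z\in O$. Infect $B_r(z)$ for all $z\in O$, as well as $B_{D-r}(v^*)$. Every walk of length at most $D$ from $v^*$ to a landmark now lies in the infected set. Count the nonbacktracking ones, and use Lemma~\ref{lem:landmarks} to identify $v^*$.
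\item Sample $Z$ from its conditional law given $w$, under the coupling of Lemma~\ref{lem:decoys} for $v=v^*$. Navigate along $\pi(z)$ for all $z\in Z\cup\{\kappa(v^*)\}$.
\item Infect $B_r(\Pi)$, where $\Pi$ is the union of the paths $\pi(z)$ over $z\in O\cup Z\cup\{\kappa(v^*)\}$.
\end{enumerate}
The phases take at most $2D$, $3D$, $D$, and $D$ steps. The protocol then waits until time $T:=7D$.

We check that $V_T=B_r(\Pi)$, so that the first three phases leave no other trace. The path $\pi(w)$ lies in $\Pi$ because $w\in Z$. As $R+1\leq r$, the set $B_r(\Pi)$ therefore covers all navigation, as well as the balls around $w$ and around the landmarks. It covers $B_{D-r}(v^*)$ by~\eqref{eq:cover}. Finally, the walk of Phase~1 lies in $B_{D-r}(v^*)\cup B_r(w)$, so it is covered too.

The law of $Z$ is the same for every source. Hence the law of $V_T$ depends on $v^*$ only through $\kappa(v^*)\in B_{2(D-r)}(o)$. By~\eqref{eq:classes},
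\[
\p(\wh v=v^*)\leq\frac{3q^{2D-2r}}{n}\leq\frac{n}{N^2}(\log n)^C.
\]
The choice of $r$ gives $|V_T|\leq N$, and~\eqref{eq:walks} gives $|V_T|\geq q^r/K\ge N/(\log n)^C$.
\end{proof}

\subsection{A protocol without a map} \label{sec:mapfree}

Without a map, a profile does not tell the protocol where it is. It does, however, give each vertex a label that is the same in every run. We use these labels to select a hierarchy of increasingly sparse centers, in the manner of Thorup and Zwick~\cite{TZ05}.

\begin{proof}[Proof of Theorem~\ref{thm:mapfree}]
Choose $\eta>0$ and an integer $s\ge1$ with $1/2+\eta+(\alpha+\eta)(1+1/s)<\beta$. Let $R$ be as in (F2), and let $a:=\lceil(\alpha+\eta)(\log_qn)/s\rceil$. Assign independent uniform numbers in $[0,1]$ to all possible profiles, and let $\lambda(x)$ be the number assigned to the profile of $x$. Put
\[
Y_0:=[n],\qquad Y_i:=\{x:\lambda(x)\leq2Kq^{-ia}\log n\}\quad(1\le i\le s).
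\]
Suppose that $G$ satisfies (F1), (F2), and~\eqref{eq:walks}. Then the labels $\lambda(x)$ are independent. By Chernoff and union bounds, with probability $1-o(1)$ they are distinct and satisfy
\begin{equation}\label{eq:hierarchy}
Y_i\cap B_{ia}(x)\neq\emptyset,\qquad |Y_{i-1}\cap B_{ia}(x)|\leq12Kq^a\log n,\qquad |Y_s|\leq n^{1-\alpha}
\end{equation}
for all $x$ and all $1\leq i\leq s$. By averaging, we can fix one assignment of numbers to profiles for which all this holds w.h.p.\ over $G$. This assignment does not depend on $G$.

Let $x_0:=v^*$. For $i=1,\ldots,s$, the protocol infects $B_{ia+R}(x_{i-1})$ and lets $x_i$ be the vertex of $B_{ia}(x_{i-1})$ with the smallest label. By~\eqref{eq:hierarchy}, $x_i\in Y_i$. To cover the traces of this search, define $\Omega_0(x):=\{x\}$ and
\[
\Omega_i(x):=B_{ia}(x)\cup\bigcup_{y\in Y_{i-1}\cap B_{ia}(x)}\big(B_{ia}(y)\cup\Omega_{i-1}(y)\big).
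\]
The protocol now infects $B_R(\Omega_s(x_s))$. It can do so recursively in $O(\log n)$ steps, since infecting $B_{ia+R}(x)$ reveals which vertices of $B_{ia}(x)$ lie in $Y_{i-1}$. By induction, $\Omega_i(x_i)$ contains $B_{ja}(x_{j-1})$ for all $1\le j\leq i$. So at a fixed time $T_0=O(\log n)$ the infected set is exactly $B_R(\Omega_s(x_s))$.

Let $u_i:=\max_x|\Omega_i(x)|$. By~\eqref{eq:hierarchy},
\[
u_i\leq3q^{ia}+12Kq^a(\log n)\,(3q^{ia}+u_{i-1}),
\]
and so $u_s\leq q^{(s+1)a}n^{o(1)}$. Hence $|V_{T_0}|\leq3q^Ru_s\leq n^\beta$ for large $n$. In each of the next $D$ steps, the protocol infects all neighbors of the infected set, provided that the size stays at most $n^\beta$. By (F1) this rule eventually forbids a step, so $n^\beta/(d+1)\leq|V_T|\leq n^\beta$ at time $T:=T_0+D$. The set $V_T$ is a function of $x_s\in Y_s$, and~\eqref{eq:classes} gives $\p(\wh v=v^*)\leq n^{-\alpha}$.
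\end{proof}

\section{Adaptive diffusions} \label{sec:adaptive}

An adaptive diffusion makes no use of cycles. It is protected only when some distant vertex happens to be close to all $k$ virtual sources. One expects about $n(N/n)^k$ such vertices, which explains the exponent in Theorem~\ref{thm:adaptive}.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Assume the conclusion of Lemma~\ref{lem:walks}. The claim about $|V_t|$ follows from~\eqref{eq:walks}.

For the upper bound on the detection probability, take $h_t\equiv r$. The snapshots are determined by the virtual sources $x_1,\ldots,x_k$. Given any source, each virtual source takes any given value with probability at most $K/q^r$. So every estimator satisfies
\[
\p(\wh v=v^*)\leq\frac1n\sum_{x_1,\ldots,x_k}\max_v\,\p(x_1,\ldots,x_k\mid v^*=v)\leq n^{k-1}(K/q^r)^k=n^{-(k\beta-k+1)+o(1)}.
\]

For the lower bound, we first show that for every fixed integer $p\geq2$, uniformly in $v$ and $h\leq r$,
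\begin{equation}\label{eq:overlap}
\sum_u\big(q^{-h}S_h^2(v,u)\big)^p\leq n^{o(1)}\big(1+q^{hp}/n^{p-1}\big),
\end{equation}
where $S_h^2$ is the matrix square. In $\mathbb{T}_d$, two balls of radius $h$ whose centers are at distance $j\le 2h$ meet inside a ball of radius $h-\lfloor j/2\rfloor$. Counting in the universal cover therefore gives $S_h^2\leq C\sum_{j\leq2h}q^{h-j/2}A_j$ entrywise. By~\eqref{eq:walks} and the row sums of $A_j$,
\[
\sum_u\big(q^{-j/2}A_j(v,u)\big)^p\leq n^{o(1)}q^{j-jp/2}(1+q^j/n)^{p-1}\leq n^{o(1)}\big(1+q^{jp/2}/n^{p-1}\big).
\]
There are $O(\log n)$ values of $j\leq2h$, so~\eqref{eq:overlap} follows.

A snapshot nearly determines its virtual source. Indeed, if $B_r(u)=B_r(x)$, then $S_r^2(x,u)\geq\sum_yS_r(x,y)\geq q^r$. Applying~\eqref{eq:overlap} with $h=r$ and $p>1/(1-\beta)$ shows that for each $x$ there are at most $n^{o(1)}$ such vertices $u$.

Now fix any adaptive diffusion, and let $h$ be a most likely value of $h_t$. The estimator guesses each virtual source uniformly among the possible centers of its snapshot. It then outputs a uniform vertex among those within distance $h$ of all $k$ guesses, or an arbitrary vertex if there are none. With probability at least $r^{-k}$, all $k$ walks have length $h$. Condition on this event and on $v^*=v$. The set $I:=\bigcap_iB_h(x_i)$ contains $v$. Since $\p(x_i\in B_h(u))\leq q^{-h}S_h^2(v,u)$, the bound~\eqref{eq:overlap} with $p=k$ gives
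\[
\E|I|\leq n^{o(1)}\big(1+q^{rk}/n^{k-1}\big)=n^{(k\beta-k+1)_++o(1)}.
\]
Whatever the outcome of the runs, all guesses are correct with probability $n^{-o(1)}$. By Jensen's inequality, $\E[1/|I|]\geq1/\E|I|$. So the estimator succeeds with probability at least $n^{-(k\beta-k+1)_+-o(1)}$.
\end{proof}

\section{Discussion} \label{sec:discussion}

On a random regular graph, an anonymous protocol can hide its source from repeated observation among about as many vertices as it can find cycles. The tree, where there are no cycles to find, describes the situation up to the birthday scale and no further. Several questions remain.

We have not determined the optimal exponent for map-free protocols when $k\geq3$. For $k=2$ it is $(2\beta-1)_+$, because adaptive diffusions are map-free. For fixed $k\ge3$ and $\beta>1/2$, our results place it between $\max\{\beta-1/2,\,k\beta-k+1\}$ and $2\beta-1$. The protocol of Section~\ref{sec:protocol} needs the map to bring independent runs to the same landmarks. Can independent map-free explorers agree on a vertex using $n^{1-\varepsilon}$ queries each?

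Our protocols are tuned to a target size, and they protect the source only from time $T$ onward. Some initial period of exposure is unavoidable, by Theorem~\ref{thm:detect}. We do not know whether a single protocol can achieve $n/|V_t|^2$, up to logarithmic factors, at all times after $|V_t|$ passes $\sqrt n$. The protocols also assume central coordination of the infected set, and their guarantees are averages over a uniform source.

The factor $\tau^4$ in Theorem~\ref{thm:cycles} is harmless for protocols that spread exponentially fast, but it weakens Theorem~\ref{thm:detect} for very slow ones. It would be interesting to know whether it can be replaced by a power of $\log n$. Finally, we have relied on regularity. When degrees vary, a protocol can tell directions apart before it sees any cycle, so the argument for~\eqref{eq:direction} no longer applies.

\end{document}
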